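# A Short Proof of Double Robustness for the Causal Excursion Odds Ratio in Micro-Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In micro-randomized trials with binary outcomes, the effect of a mobile health intervention can be summarized by a causal excursion odds ratio. The main theorem of Yu and Qian (2025) states that their estimator of this quantity is consistent if either of two nuisance functions is estimated consistently, and is asymptotically normal, with a consistent sandwich variance estimator, under a product rate condition. In this paper, we prove the theorem from one exact equation. The estimation error, multiplied by a uniformly positive definite matrix, equals a centered sample mean plus a product of nuisance errors. Consistency and normality are both read off this equation, under weaker regularity conditions than the original ones. The printed theorem needs two corrections, on which its original proof already relies: the effect model must hold, and one nuisance function must be weighted for delayed outcomes. We show by counterexample that neither can be omitted, and we give an exact criterion for the remaining cases.

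## 1 Introduction

A micro-randomized trial (MRT) evaluates a mobile health intervention by randomizing each participant at many decision points. Its usual estimand is the causal excursion effect (CEE), which compares treating with not treating at one decision point, given moderators chosen by the analyst (Boruvka et al. 2018, Qian et al. 2021). Yu and Qian (2025) introduced the CEE on the odds ratio scale. Their main result, Theorem 1, concerns a doubly robust estimator for Simple Randomization, the setting in which the moderators determine the randomization probability.

The estimator builds on work for logistic partially linear models. For a single treatment, Tchetgen Tchetgen (2013) gave a closed-form doubly robust estimator, Tan (2019) wrote the bias of the estimating function as a product, and Liu et al. (2021) established rate double robustness with cross-fitting. For MRTs, Cheng et al. (2026) give general theorems for estimating functions that are unbiased at every nuisance value, a property this estimator lacks. Yu and Qian therefore argue directly, through eight lemmas. They obtain consistency from uniform convergence and an assumed unique zero, and then obtain normality by expanding the sample estimating equation. The general theorem of van der Vaart (1998, Theorem 5.31) would shorten the second stage, but it takes consistency as a hypothesis.

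We replace the two stages by one equation,

$$
\hat M(\hat\beta-\beta^\star)=(\mathbb P_n-\mathbb P)U(\hat\beta,\hat\eta)+R(\hat\eta). \tag{1}
$$

Here $U$ is the estimating function, $\hat\eta$ collects the fitted nuisance functions, and $R$ is an average of products of their errors. The eigenvalues of $\hat M$ are bounded below by a positive constant *wherever $\hat\beta$ lies in the parameter space*. Thus (1) gives consistency as it stands, and normality after multiplication by $\sqrt n$.

The ingredients have precedents. The product form of $R$ is Tan's (2019, proof of Proposition 2). Linearizing the population estimating function goes back to Huber (1967). Hjort and Pollard (1993), among others, avoid a separate consistency proof by using convexity of a sample criterion. Here the sample estimating function need not be monotone. Our observation is that its expectation is strongly monotone, uniformly in the nuisance functions, and that this suffices.

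Read literally, Theorem 1 of Yu and Qian is false in two respects, described in Remark 1. We prove all of its conclusions after making these two corrections. Their second estimator, for General Randomization, is not considered here.

Section 2 defines the effect, Section 3 states the results, and Section 4 gives a discussion. The Supplementary Material contains the counterexamples and all proofs.

## 2 The Causal Excursion Odds Ratio

### 2.1 Trial Data and Notation

We observe $n$ independent copies of $O=(X_1,A_1,\ldots,X_T,A_T,X_{T+1})$, with $T$ fixed. The binary treatment $A_t$ is drawn with known probabilities $p_t(a\mid H_t)$, where $H_t=(X_1,A_1,\ldots,X_t)$. The covariate $X_t$ includes an eligibility indicator $I_t$, and $I_t=0$ forces $A_t=0$. The moderator $S_t$ is a function of $H_t$. For a fixed $\Delta\ge1$, the binary outcome $Y_{t,\Delta}$ is a function of $H_{t+\Delta}$, with windows cut off at the end of the trial. Overbars denote sequences starting at time 1.

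We write $\mathbb P_n$ for the sample mean, $\mathbb P$ for the expectation over $O$ with fitted quantities held fixed, and $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$. The Euclidean norm is $|\cdot|$ and the $L_2(\mathbb P)$ norm is $\|\cdot\|$. Norms of nuisance functions at time $t$ need only be taken over the event $I_t=1$.

### 2.2 The Effect on the Odds Ratio Scale

Fix a reference policy $\pi_u(a\mid H_u)$ that never treats when $I_u=0$. Consider the excursion that follows the trial before $t$, assigns $a$ at $t$, and follows $\pi$ at $t+1,\ldots,t+\Delta-1$. Let $q_{at}=q_{at}(S_t)\in(0,1)$ be the mean of its potential outcome given $S_t$ and $I_t=1$. The CEE is

$$
\tau_t=\operatorname{logit}q_{1t}-\operatorname{logit}q_{0t}.
$$

### 2.3 Causal Assumptions and Identification

**Assumption 1.** The following hold for every $t$.

1. *(Consistency.)* The observed data equal the potential data under the treatments received.
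2. *(Positivity.)* For some $c>0$, $c<p_t(1\mid H_t)<1-c$ when $I_t=1$.
3. *(Sequential ignorability.)* For every treatment sequence, its potential covariates after time $t$ are jointly independent of $A_t$ given $H_t$.

**Definition 1 (Simple Randomization).** When $I_t=1$, $p_t(a\mid H_t)$ is a function of $S_t$ alone, denoted by $p_{at}$.

We assume Simple Randomization throughout. Let

$$
W_{t,\Delta}=\prod_{u=t+1}^{t+\Delta-1}\frac{\pi_u(A_u\mid H_u)}{p_u(A_u\mid H_u)}.
$$

Inverse probability weighting (Section B) gives

$$
\mathbb E\{1(A_t=a)W_{t,\Delta}Y_{t,\Delta}\mid S_t,I_t=1\}=p_{at}q_{at}. \tag{2}
$$

The same identity holds with $1-Y_{t,\Delta}$ and $1-q_{at}$ in place of $Y_{t,\Delta}$ and $q_{at}$.

### 2.4 Estimand

Fix feature vectors $f_t=f_t(S_t)\in\mathbb R^k$ and weights $\omega(t)\ge0$ summing to one. The estimand $\beta^\star$ minimizes $\sum_t\omega(t)\mathbb E(\tau_t-f_t^\top\beta)^2$. We say that the *effect model* holds if

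$$
\tau_t=f_t^\top\beta^\star\quad\text{whenever }\omega(t)I_t>0. \tag{3}
$$

## 3 The Doubly Robust Estimator Under Simple Randomization

The nuisance parameter $\eta=(r,m,\mu)$ consists of functions $r_t(S_t)$, $m_t(S_t)$ and $\mu_t(H_t,A_t)$. Write $\mu_{at}=\mu_t(H_t,a)$. The estimating function of Yu and Qian is

$$
\begin{aligned}
U(\beta,\eta)=\sum_{t=1}^T\omega(t)I_t\Big[&(W_{t,\Delta}Y_{t,\Delta}-\mu_t)(e^{-A_tf_t^\top\beta}+e^{r_t})(A_t-m_t)\\
&+\{\mu_{1t}e^{-f_t^\top\beta}-(1-\mu_{1t})e^{r_t}\}(1-m_t)p_{1t}\\
&-\{\mu_{0t}-(1-\mu_{0t})e^{r_t}\}m_tp_{0t}\Big]f_t .
\end{aligned}\tag{4}
$$

The function $\mu_t$ is a working regression for $W_{t,\Delta}Y_{t,\Delta}$ and may be misspecified. The true values of the other two functions are

$$
r_t^\star=\operatorname{logit}q_{0t},\qquad
m_t^\star=\frac{p_{1t}(1-q_{1t})}{d_t},\qquad\text{where } d_t=p_{1t}(1-q_{1t})+p_{0t}(1-q_{0t}). \tag{5}
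$$

By (2), $m_t^\star$ is the probability of $A_t=1$ given $S_t$, $Y_{t,\Delta}=0$ and $I_t=1$, when observations are weighted by $W_{t,\Delta}$.

**Algorithm 1.**

*Step 1.* Obtain fits $\hat\eta=(\hat r,\hat m,\hat\mu)$.

*Step 2.* On the same sample, let $\hat\beta$ solve $\mathbb P_nU(\beta,\hat\eta)=0$ in the parameter space $\Theta$.

Let $\eta'=(r',m',\mu')$ be the $L_2$-limit of $\hat\eta$. Put $\hat U=U(\hat\beta,\hat\eta)$ and $U^\star=U(\beta^\star,\eta')$, and define the symmetric matrices

$$
J=-\mathbb P\,\partial_\beta U(\beta^\star,\eta'),\qquad \hat J=-\mathbb P_n\partial_\beta U(\hat\beta,\hat\eta).
$$

**Theorem 1** (Yu and Qian 2025, Theorem 1, corrected). *Let Assumption 1, the regularity conditions of Section C.2 and model (3) hold. If at each $t$ either $r_t'=r_t^\star$ or $m_t'=m_t^\star$, then $\hat\beta\overset p\to\beta^\star$. If in addition*

$$
\|\hat r_t-r_t^\star\|\,\|\hat m_t-m_t^\star\|=o_p(n^{-1/2})\quad\text{for each }t, \tag{6}
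$$

*then*

$$
\sqrt n(\hat\beta-\beta^\star)\overset d\to N(0,V),\qquad V=J^{-1}\,\mathbb P(U^\star U^{\star\top})\,J^{-1},
$$

*and $\hat V=\hat J^{-1}\,\mathbb P_n(\hat U\hat U^\top)\,\hat J^{-1}$ converges in probability to $V$.*

**Remark 1 (The two corrections).** The printed theorem does not assume (3). Its proof uses (3) when it replaces the conditional mean of $W_{t,\Delta}Y_{t,\Delta}$ by $\operatorname{expit}(A_tf_t^\top\beta^\star+r_t^\star)$.

The printed theorem also defines $m_t^\star$ without weights. Its proof needs

$$
\mathbb E\{(1-W_{t,\Delta}Y_{t,\Delta})(A_t-m_t^\star)\mid S_t,I_t=1\}=0,
$$

whose solution is (5). The two definitions agree when $\Delta=1$ or $\pi=p$. Section A shows that consistency can fail if either correction is left out.

**Remark 2 (Regularity conditions).** Our conditions are weaker than the original ones. We do not assume a unique zero, and we use envelopes and the class of derivatives only for $\hat V$. As in the original, there is no sample splitting, no rate is required of $\hat\mu$, and the correctly specified nuisance function may change with $t$.

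The same proof describes the cases that the corrections exclude. Define the drift $R(\eta)=\mathbb PU(\beta^\star,\eta)$.

**Theorem 2.** *Let Assumption 1 and the conditions of Section C.2 hold. Neither (3) nor correctness of any nuisance limit is assumed. Then $\hat\beta\overset p\to\beta^\star$ if and only if $R(\hat\eta)=o_p(1)$. Moreover,*

$$
\sqrt n(\hat\beta-\beta^\star)=J^{-1}\mathbb G_nU^\star+o_p(1) \tag{7}
$$

*if and only if $R(\hat\eta)=o_p(n^{-1/2})$, and in that case all conclusions of Theorem 1 hold.*

## 4 Discussion

The proof is short because $\beta$ enters the mean of (4) only through terms $e^{-f_t^\top\beta}f_t$ with nonnegative weights. Changing $\beta$ or the nuisance functions alters the integrand of the Jacobian by a factor bounded above and below. Invertibility at one point therefore controls the whole parameter space.

The corrections also matter in practice. For delayed outcomes, $m_t$ should be fitted with weights $W_{t,\Delta}$. When the effect model is misspecified, the estimator need not target the least squares projection, even if the nuisance functions are known. Cheng et al. (2026, Remark 3.9) note a related dependence of the limit on weights for the identity and log links.

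# Supplementary Material

## A Examples Showing That the Corrections Are Needed

In both examples $T=2$, $I_t=1$, $S_t=\emptyset$, $f_t=1$ and $\Theta=[-1,1]$, and treatments are independent fair coin flips. The nuisance fits are constants in $(0,1)$. Thus $U=\xi e^{-\beta}-\zeta$ for bounded variables $\xi,\zeta$, whose means we compute from (10) below. The original regularity conditions all hold, including uniqueness of the zero. By the law of large numbers, $\hat\beta=\log(\mathbb P_n\xi/\mathbb P_n\zeta)$ exists with probability tending to one and converges to that zero.

**Example 1 (The effect model).** Let $\Delta=1$ and $\omega(1)=\omega(2)=1/2$. Let $q_{01}=q_{02}=2/3$, $q_{11}=4/5$ and $q_{12}=1/2$. The effects are $\log2$ and $-\log2$, so their projection is $\beta^\star=0$. Use the true nuisance functions: $r_t=\log2$, $m_1=3/8$, $m_2=3/5$ and $\mu_{at}=q_{at}$. Then

$$
\mathbb PU=\tfrac12\left\{\tfrac14\left(e^{-\beta}-\tfrac12\right)+\tfrac1{10}(e^{-\beta}-2)\right\}=\frac{14e^{-\beta}-13}{80}.
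$$

Hence $\hat\beta\overset p\to\log(14/13)\ne\beta^\star$.

**Example 2 (The weights in $m^\star$).** Let $\Delta=2$ and $\omega(1)=1$, and let $\pi$ never treat, so that $W_{1,2}=2(1-A_2)$. Let $Y_{1,2}$ have success probability $1/3$ if $A_1=A_2=1$, and $2/3$ otherwise. At $t=2$, which has weight zero, take an independent Bernoulli$(2/3)$ outcome and the true nuisance functions.

Here $q_{01}=q_{11}=2/3$, so (3) holds with $\beta^\star=0$, and (5) gives $m_1^\star=1/2$. The unweighted probability is instead $\Pr(A_1=1\mid Y_{1,2}=0)=3/5$. Take $m_1=3/5$, which is correct under the printed definition, together with $r_1=\log(3/2)$ and $\mu_1=2/3$. Then

$$
\mathbb PU=\tfrac2{15}(e^{-\beta}-1)-\tfrac1{60}.
$$

Hence $\hat\beta\overset p\to\log(8/9)\ne\beta^\star$.

## B Proof of the Identification Formula

This is the standard argument (Robins 1986, Boruvka et al. 2018), included for completeness. Work on the event $I_t=1$, and let $v=\min(t+\Delta-1,T)$. For each sequence $\bar a=(a_1,\ldots,a_v)$ with $a_t=a$, put

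$$
G(\bar a)=1(\bar A_{t-1}=\bar a_{t-1})\,Y_{t,\Delta}(\bar a)\prod_{u=t+1}^{v}\pi_u\{a_u\mid H_u(\bar a_{u-1})\}.
$$

By definition, $q_{at}=\sum_{\bar a}\mathbb E\{G(\bar a)\mid S_t,I_t=1\}$. By consistency, with $0/0=0$,

$$
\frac{1(A_t=a)}{p_{at}}W_{t,\Delta}Y_{t,\Delta}=\sum_{\bar a}G(\bar a)\prod_{u=t}^{v}\frac{1(A_u=a_u)}{p_u(a_u\mid H_u)}.
$$

Take expectations given $S_t$ and $I_t=1$, and remove the ratios in the order $u=v,\ldots,t$. At step $u$, condition on $H_u$ and the later potential covariates along $\bar a$. These determine the rest of the summand, and by ignorability the $u$th ratio has conditional mean one. The only exception is $I_u=0$ with $a_u=1$, and there the rest of the summand is zero because $\pi_u(1\mid H_u)=0$. This proves (2). The argument applies equally to the outcome $1-Y_{t,\Delta}$. ∎

## C Proof of Theorems 1 and 2

### C.1 Setup and Notation

Put

$$
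N_{at}=1(A_t=a)W_{t,\Delta}Y_{t,\Delta}-\{1(A_t=a)-p_{at}\}\mu_{at}.
$$

Collecting the terms of (4) by treatment arm gives

$$
U(\beta,\eta)=\sum_t\omega(t)I_t\Big[(1-m_t)\{N_{1t}e^{-f_t^\top\beta}-(p_{1t}-N_{1t})e^{r_t}\}-m_t\{N_{0t}-(p_{0t}-N_{0t})e^{r_t}\}\Big]f_t. \tag{8}
$$

The second term of $N_{at}$ has mean zero given $H_t$ and $I_t=1$. So by (2), for every $\mu$,

$$
\mathbb E(N_{at}\mid S_t,I_t=1)=p_{at}q_{at}. \tag{9}
$$

Recall that a Donsker class is Glivenko–Cantelli and satisfies $\sup_g|\mathbb G_ng|=O_p(1)$, in outer probability where needed. We use two further standard facts, applied coordinatewise.

**(F1)** If $\hat g$ takes values in a Donsker class and $\|\hat g-g\|=o_p(1)$ for some $g\in L_2(\mathbb P)$, then $\mathbb G_n(\hat g-g)=o_p(1)$ (van der Vaart 1998, Lemma 19.24).

**(F2)** If two Glivenko–Cantelli classes have square-integrable envelopes, then their pairwise products form a Glivenko–Cantelli class (van der Vaart and Wellner 2000, Theorem 3).

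### C.2 Regularity Conditions

Fix $\epsilon>0$. Call $\eta$ *admissible* if $|r_t|\le1/\epsilon$, $0\le m_t\le1-\epsilon$ and $\|\mu_t\|<\infty$ for all $t$.

**Assumption 2.**

1. The set $\Theta$ and the features $f_t$ are bounded.
2. Both $\hat\eta$ and $\eta'$ are admissible, and each component of $\hat\eta-\eta'$ has $L_2$ norm $o_p(1)$.
3. The matrix $J$ is invertible.
4. The fit $\hat\eta$ lies in a fixed set $\mathcal T$ such that $\mathcal U=\{U(\beta,\eta):\beta\in\Theta,\eta\in\mathcal T\}$ is Donsker.
5. *(Used only for $\hat V$.)* The class $\mathcal U$ has a square-integrable envelope, and $\{\partial_\beta U(\beta,\eta):\beta\in\Theta,\eta\in\mathcal T\}$ is Glivenko–Cantelli.

Yu and Qian (2025, Theorem 1 and Section E.2) assume each item in the same or a stronger form. Bounded features are what they use from their bounded support condition.

Let $B$ be a bounded ball containing $\Theta$ and $\beta^\star$. Below, $C$ is a constant that may change between occurrences. It does not depend on $n$, on $\beta\in B$ or on the admissible $\eta$.

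### C.3 A Lemma

**Lemma 1.** *Let $\beta\in B$ and let $\eta$ be admissible.*

*(i) There is a symmetric matrix $M(\beta,m)$, with eigenvalues in $[1/C,C]$, such that*

$$
\mathbb PU(\beta,\eta)=R(\eta)-M(\beta,m)(\beta-\beta^\star).
$$

*Both $M(\beta,m)$ and $-\mathbb P\,\partial_\beta U(\beta,\eta)$ are within $C(|\beta-\beta^\star|+\sum_t\|m_t-m_t'\|)$ of $J$.*

*(ii) Under model (3),*

$$
|R(\eta)|\le C\sum_t\big\|\min(1,|r_t-r_t^\star|)\big\|\,\|m_t-m_t^\star\|.
$$

*Proof.* Insert (9) into (8), and use $q_{0t}=(1-q_{0t})e^{r_t^\star}$ and $q_{1t}e^{-\tau_t}=(1-q_{1t})e^{r_t^\star}$. The conditional mean of the bracket in (8) becomes

$$
(1-m_t)p_{1t}q_{1t}(e^{-f_t^\top\beta}-e^{-\tau_t})+(e^{r_t^\star}-e^{r_t})\{(1-m_t)p_{1t}(1-q_{1t})-m_tp_{0t}(1-q_{0t})\}.
$$

By (5), the expression in braces is $d_t(m_t^\star-m_t)$. Therefore

$$
\mathbb PU(\beta,\eta)=\sum_t\omega(t)\,\mathbb P\Big[I_t\big\{(1-m_t)p_{1t}q_{1t}(e^{-f_t^\top\beta}-e^{-\tau_t})+d_t(e^{r_t}-e^{r_t^\star})(m_t-m_t^\star)\big\}f_t\Big]. \tag{10}
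$$

(i) The derivative of (10) in $\beta$ is $-D(\beta,m)$, where

$$
D(\beta,m)=\sum_t\omega(t)\,\mathbb P\big\{(1-m_t)e^{-f_t^\top\beta}\,I_tp_{1t}q_{1t}f_tf_t^\top\big\}.
$$

By (8) and (9), $D(\beta,m)$ also equals $-\mathbb P\,\partial_\beta U(\beta,\eta)$. Thus $J=D(\beta^\star,m')$ is positive semidefinite and, being invertible, positive definite. The scalar factor $(1-m_t)e^{-f_t^\top\beta}$ lies between two positive constants and is Lipschitz in $(\beta,m_t)$. Hence, in the semidefinite order and in norm,

$$
C^{-1}J\preceq D(\beta,m)\preceq CJ,\qquad |D(\beta,m)-J|\le C\Big(|\beta-\beta^\star|+\sum_t\|m_t-m_t'\|\Big).
$$

The average $M(\beta,m)=\int_0^1D\{\beta^\star+s(\beta-\beta^\star),m\}\,ds$ inherits both bounds. The stated identity is the fundamental theorem of calculus.

(ii) Under (3), the first term in (10) vanishes at $\beta=\beta^\star$. In the second term, both $d_te^{r_t}$ and $d_te^{r_t^\star}=p_{1t}q_{1t}e^{-f_t^\top\beta^\star}+p_{0t}q_{0t}$ are bounded. Apply $|e^x-e^y|\le\max(e^x,e^y)\min(1,|x-y|)$ and then the Cauchy–Schwarz inequality. ∎

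### C.4 Consistency and Asymptotic Normality of $\hat\beta$

*Proof of Theorem 1.* Let $\hat M=M(\hat\beta,\hat m)$. Since $\mathbb P_n\hat U=0$, Lemma 1(i) gives equation (1):

$$
\hat M(\hat\beta-\beta^\star)=n^{-1/2}\mathbb G_n\hat U+R(\hat\eta).
$$

*Consistency.* We have $|\hat M^{-1}|\le C$, and $\mathbb G_n\hat U=O_p(1)$ because $\mathcal U$ is Donsker. In each product in Lemma 1(ii), evaluated at $\hat\eta$, both factors are at most one and at least one is $o_p(1)$. So $R(\hat\eta)=o_p(1)$, and (1) gives $\hat\beta\overset p\to\beta^\star$.

*Normality.* Consistency implies

$$
\hat M\overset p\to J,\qquad -\mathbb P\,\partial_\beta U(\hat\beta,\hat\eta)\overset p\to J,\qquad \|\hat U-U^\star\|\overset p\to0. \tag{11}
$$

The first two limits follow from Lemma 1(i). For the third, each coordinate of (8) is a finite sum of terms $bN$. Here $N$ is one of $I_t$, $I_tN_{0t}$, $I_tN_{1t}$, and $b$ is bounded and Lipschitz in $(\beta,r_t,m_t)$. Let hats and primes denote values at $(\hat\beta,\hat\eta)$ and $(\beta^\star,\eta')$. Then $\|\hat b-b'\|=o_p(1)$, and positivity gives $\|\hat N-N'\|\le c^{-1/2}\|\hat\mu_t-\mu_t'\|=o_p(1)$. For every $K>0$,

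$$
\|\hat b\hat N-b'N'\|\le C\|\hat N-N'\|+K\|\hat b-b'\|+C\|N'1(|N'|>K)\|.
$$

Letting $n\to\infty$ and then $K\to\infty$ proves (11).

By (F1), $\mathbb G_n\hat U=\mathbb G_nU^\star+o_p(1)$. By (6) and Lemma 1(ii), $\sqrt nR(\hat\eta)=o_p(1)$. Multiplying (1) by $\sqrt n\hat M^{-1}$ now yields (7). Also $\mathbb PU^\star=0$, since by (11) it is the limit of $\mathbb P\hat U=-n^{-1/2}\mathbb G_n\hat U$. The central limit theorem gives the limit $N(0,V)$.

*Variance estimation.* By Assumption 2(5) and (F2), replacing $\mathbb P_n$ by $\mathbb P$ changes $\hat J$ and $\mathbb P_n(\hat U\hat U^\top)$ by $o_p(1)$. By (11) and the Cauchy–Schwarz inequality, the resulting matrices converge to $J$ and $\mathbb P(U^\star U^{\star\top})$. Hence $\hat V\overset p\to V$. ∎

*Proof of Theorem 2.* The preceding proof used (3), (6) and correctness of the nuisance limits only to bound $R(\hat\eta)$. It therefore proves both "if" statements and the final claim.

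Conversely, (1) gives $R(\hat\eta)=\hat M(\hat\beta-\beta^\star)-n^{-1/2}\mathbb G_n\hat U$, which is $o_p(1)$ when $\hat\beta$ is consistent. If (7) holds, then $\hat\beta$ is consistent, so (11) and (F1) apply and

$$
\sqrt nR(\hat\eta)=\hat MJ^{-1}\mathbb G_nU^\star-\mathbb G_nU^\star+o_p(1)=o_p(1).\qquad∎
$$
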